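# Negative Relaxation Accelerates Sequential Projections for the Inconsistent Convex Feasibility Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how fast sequential relaxed orthogonal projections can minimize the sum of the squared distances to $m\ge3$ closed convex sets, assuming that the minimum is attained. For fixed $m$ and nonnegative relaxation parameters, the best worst-case error after $N$ steps has exact order $N^{-2/3}$, even if the parameters and the control are chosen with full knowledge of the sets. We show that small negative parameters break this barrier, with no smoothness assumption on the sets. A random schedule which depends only on $m$, $N$ and $\varepsilon>0$ has expected error $O(N^{-3/4+\varepsilon})$. For polyhedra, a deterministic steered version is within distance $O(N^{-2+\varepsilon})$ of the solution set at the ends of its sweeps. In contrast, for one fixed triple of polyhedra and one initial point, no $N$ underrelaxed projections come closer to the solution than a constant times $1/N$.

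## 1 Introduction

The *convex feasibility problem* asks for a common point of nonempty closed convex sets $Q_1,\dots,Q_m\subseteq R^d$. Sets built from measured data often have no common point. One then looks for a minimizer of the *proximity function*

$$g(x):=\frac12\sum_{i=1}^m\|x-P_i(x)\|^2, \tag{1}$$

where $P_i$ is the orthogonal projection onto $Q_i$. The *simultaneous* method replaces $x$ by the mean of its $m$ projections. It is a gradient method for $g$, with error $O(1/N)$ in the value of $g$, and it must keep $x$ fixed while a second vector accumulates the projections. A *sequential* method overwrites its only vector after each projection:

$$x^{k+1}=x^k+\sigma_k\left(P_{i(k)}(x^k)-x^k\right). \tag{2}$$

We call the *control sequence* $\{i(k)\}$, together with the *relaxation parameters* $\{\sigma_k\}$, a *schedule*.

In the inconsistent case, unrelaxed cyclic projections lead to limit cycles (Gubin, Polyak and Raik [9]), and for $m\ge3$ these have no variational characterization (Baillon, Combettes and Cominetti [1]). Censor, Eggermont and Gordon [5] showed that strong underrelaxation recovers least-squares solutions for hyperplanes. Censor, De Pierro and Zaknoon [4] treated general convex sets by *steering* positive parameters to zero, and proved that $g(x^k)$ then tends to its minimum if the iterates are bounded. See Cominetti, Roshchina and Williamson [7] for the limits of such results.

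Steering slows the iteration down. How much of this loss is unavoidable? The analysis in [4] views (2) as an incremental gradient method. For such methods on smooth convex functions, with $m$ fixed, the known error bound is $O(N^{-2/3})$; see Mishchenko, Khaled and Richtárik [13] and, for recent refinements, Liu [11]. Lower bounds for constant step-sizes are given by Cha, Lee and Yun [6] and by Kim, Cha and Yun [10]. Their examples are general smooth functions and do not settle the question for projections.

We prove the following results, for fixed $m\ge3$ and assuming that $g$ attains its minimum.

* No schedule with $\sigma_k\ge0$ improves the worst-case order $N^{-2/3}$ (Theorem 1). This covers overrelaxation, greedy or random controls, and line searches over nonnegative steps.
* A random schedule which uses only the values $h$ and $-h/(1-h)$, for a small $h>0$ depending on the number of steps, has expected error $O(N^{-3/4+\varepsilon})$ for all families of convex sets (Theorem 10). This is our main result.
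* For polyhedra, a deterministic steered schedule with parameters of both signs reaches distance $O(N^{-2+\varepsilon})$ from the solution set at the ends of its sweeps (Theorem 14). With $0\le\sigma_k\le1$ this is impossible already for one fixed problem (Theorem 4).

The acceleration uses a property that is lost when (2) is regarded as a gradient step: the projection $P_i(x)$ stays constant as $x$ moves along the outward normal ray. A step forward can therefore be cancelled by a step backward taken elsewhere on the same ray. We arrange the steps so that, to leading order, only the rays through the starting point keep a nonzero total weight.

Negative steps are classical in high-order splitting methods (Sheng [16], Yoshida [18]), and Rajput, Lee and Papailiopoulos [14] used reversed sweeps to accelerate incremental methods on quadratics. Those arguments expand the vector fields in Taylor series, which is not possible for projections onto general convex sets. Shugart and Altschuler [17] used negative step-sizes for saddle-point problems. Our bookkeeping of words by signed edge counts is in the spirit of the Magnus embedding [12]. We also borrow the idea of randomized smoothing (see Duchi, Bartlett and Wainwright [8]), although here the perturbation must itself be produced by steps of the form (2).

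Section 2 contains the lower bounds. Section 3 constructs the cancelling sweeps, Section 4 applies them to general convex sets, and Section 5 treats polyhedra.

Throughout, $x^*$ is a minimizer of $g$, and

$$F_i:=P_i-I,\qquad \Delta(x):=g(x)-g(x^*),\qquad B(x):=\left(\|x-x^*\|^2+g(x^*)\right)^{1/2}.$$

We use standard facts from [3]. Each $F_i$ is nonexpansive and $\nabla g=-\sum_iF_i$. Hence

$$\|F_i(x)\|\le2B(x),\qquad \|\nabla g(x)\|^2\le2m\Delta(x)\le m^2B(x)^2. \tag{3}$$

If $\psi$ is convex with $L$-Lipschitz gradient then, for all $x$ and $z$,

$$\langle\nabla\psi(z),x-x^*\rangle\ge\psi(x)-\psi(x^*)-(L/2)\|x-z\|^2. \tag{4}$$

## 2 The Barrier for Nonnegative Parameters

Both results of this section use the median of three numbers, denoted by $\operatorname{med}$. It lies between any two of them. So, when one number is increased, the median gains no more than that increase and no more than the distance between the other two. Let $Y:=\{y\in R^3\mid y_1+y_2+y_3=0\}$, and let $u_i\in Y$ be the $i$-th unit vector minus $(1,1,1)/3$.

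**Theorem 1** *For every $N\ge1$ there are three polyhedra in $R^3$ and a point $x^0$, with $g(x^*)=1$ and $\|x^0-x^*\|\le2$, such that every schedule with $\sigma_k\ge0$ gives*

$$\Delta(x^k)\ge N^{-2/3}/600,\quad\text{for all }0\le k\le N.$$

The same holds for $m>3$, by adding copies of the whole space. To construct the sets we work in $Y\times R$ and put

$$\beta:=\tfrac12N^{-1/3},\qquad\theta:=\beta^2/100,\qquad n_i:=(u_i,\theta),$$

$$C:=\{(y,s)\mid\|y\|_\infty\le-\beta s\},\qquad C_i:=C\cap n_i^\perp,\qquad Q_i:=n_i+C_i.$$

Every $x=(y,s)$ equals $\sum_jt_jn_j$ with $t_j=y_j+s/(3\theta)$. Define

$$V(x):=3\theta\operatorname{med}(t_1,t_2,t_3)=s+3\theta\operatorname{med}(y).$$

Suppose that

$$x=p+\nu+\alpha n_i,\qquad p=(p',-\tau)\in C,\quad\nu=(\nu',w)\in C^\circ,\quad\alpha\in R, \tag{5}$$

where $C^\circ$ is the polar cone. Then $\tau,w\ge0$ and $\|p'\|_\infty\le\beta\tau$. Also $\|\nu'\|_\infty\le w/\beta$, as is seen for $\nu'\ne0$ by testing $\nu$ against $(\beta\nu'/\|\nu'\|,-1)\in C$. With $r:=\beta\tau+w/\beta$ and $c:=(w-\tau)/(3\theta)$ we obtain

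$$|t_j-c|\le r\ \ (j\ne i),\qquad|t_i-\alpha-c|\le r. \tag{6}$$

Consequently,

$$|V(x)-(w-\tau)|\le3\theta r\le(\tau+w)/50,\qquad\text{and so}\qquad-V(x)\le2\tau. \tag{7}$$

**Proposition 2** *If $V(x)\le-1/2$, $\sigma\ge0$ and $x^+=x+\sigma F_i(x)$, then $V(x^+)\le(1-\beta^3/4)V(x)$.*

**Proof.** The polar of the polyhedral cone $C_i$ is $C^\circ+Rn_i$. Moreau's decomposition therefore gives (5) with $p$ the projection of $x$ onto $C_i$. Since $P_i(x)=n_i+p$,

$$x^+=x+\sigma(1-\alpha)n_i-\sigma\nu.$$

The first correction changes only $t_i$, so by (6) it raises the median by at most $2r$. The second lowers $V$ by at least $\sigma(w-3\theta w/\beta)\ge\sigma w/2$.

Suppose that $w\le\beta^2\tau$. Then $r\le2\beta\tau$, and (7) gives $|V(x)|\ge\tau/2$. Thus $V$ gains at most $6\theta r\le24\theta\beta|V(x)|\le(\beta^3/4)|V(x)|$.

Suppose now that $w>\beta^2\tau$. Then $r\le 2w/\beta$, so $\theta r\le w/100$. Also $\theta\le w/25$, because $\tau\ge1/4$ by (7). We claim that the first correction raises the median by at most $\sigma(2+4r)$. This is clear for $\sigma\ge1/2$. For $\sigma<1/2$, the median can rise only if the new $t_i$ exceeds $c-r$. By (6) this forces $(1-\sigma)(1-\alpha)<1+2r$, so $\sigma(1-\alpha)\le\sigma(2+4r)$, as claimed. The resulting gain in $V$ is at most $3\theta\sigma(2+4r)\le0.36\,\sigma w$. Hence $V(x^+)\le V(x)$. ■

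**Proof of Theorem 1.** The point $x^*:=(0,\theta)$ lies in $C^\circ$, so $P_i(x^*)=n_i$. The mean of the $n_i$ is $x^*$, which is therefore a minimizer, with $g(x^*)=1$. Take $x^0:=(0,-1)$. By Proposition 2 and induction, $V(x^k)\le-(1-1/(32N))^k\le-1/2$ for $k\le N$.

Expanding the squares in (1) gives, for $x=(y,s)$,

$$\Delta(x)=\tfrac12\sum_i\operatorname{dist}(x,C_i)^2-3\theta s+\tfrac32\theta^2.$$

Moreau's decomposition of $x^k$ with respect to $C$ has the form (5) with $\alpha=0$. Here $s=w-\tau$ and $\operatorname{dist}(x^k,C_i)\ge\|\nu\|\ge w$. By (7),

$$\Delta(x^k)\ge\tfrac32(w-\theta)^2+3\theta\tau\ge3\theta/4\ge N^{-2/3}/600.\qquad■$$

**Remark 3** *The exponent is sharp, by a known argument (see [13]). Let $x^+$ be the result of one cyclic sweep from $x$ with parameter $0<h\le1/2$. Its intermediate points are within $O(hB(x))$ of $x^+$. Apply (4) to each term of $g$ in the inequality $B(x^+)^2\le B(x)^2+2\langle x^+-x,x^+-x^*\rangle$. This gives*

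$$B(x^+)^2\le(1+O(h^3))B(x)^2-2h\Delta(x^+).$$

*With $h=M^{-1/3}/2$, the mean error at the ends of $M$ sweeps is $O(B(x^0)^2M^{-2/3})$.*

The sets in Theorem 1 depend on $N$. Those in the next theorem do not.

**Theorem 4** *There are three polyhedra in $R^4$, for which $g$ has a unique minimizer $x^*$, and a point $x^0$, such that every schedule with $0\le\sigma_k\le1$ gives $\|x^N-x^*\|\ge1/(300N)$ for all $N\ge1$.*

**Proof.** Choose unit vectors $f_1=f_2$ and $f_3$ in $R^2$ with $\langle f_1,f_3\rangle=1/2$, and unit vectors $v_i\in Y$ orthogonal to $u_i$. In $Y\times R^2$ let

$$C_i:=\{(\lambda v_i,\tau f_i)\mid|\lambda|\le\tau\},\qquad Q_i:=(u_i,0)+C_i,\qquad x^0:=(0,f_1).$$

Then $g(x)=1+\frac12\sum_i\operatorname{dist}(x,C_i)^2$, whose only minimizer is $0$.

Write $x^k=(y^k,z^k)$ and, for $i=i(k)$, write $P_i(x^k)=(u_i+\lambda_kv_i,\tau_kf_i)$. The formula for the projection onto a planar quadrant gives

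$$|\lambda_k|\le\tau_k,\qquad\tau_k\ge\left(|\langle y^k,v_i\rangle|+\langle z^k,f_i\rangle\right)/2. \tag{8}$$

By continuity we may assume that all $\sigma_k<1$. Put $M_0:=3$, $M_{k+1}:=M_k/(1-\sigma_k)$ and $d_k:=M_{k+1}-M_k$, so that

$$M_{k+1}x^{k+1}=M_kx^k+d_kP_{i(k)}(x^k).$$

Let $\mu^0:=(1,1,1)$, and obtain $\mu^{k+1}$ by adding $d_k$ to coordinate $i(k)$ of $\mu^k$. The coordinates of $\mu^k$ sum to $M_k$. With $S_k:=3+\sum_{j<k}d_j\tau_j$, induction gives

$$\Big\|M_ky^k-\sum_i\mu_i^ku_i\Big\|\le S_k,\qquad M_k\langle z^k,f_i\rangle\ge S_k/2\quad(i=1,2,3). \tag{9}$$

If $j,l$ are the indices other than $i(k)$, then (8) and (9) imply

$$\tau_k\ge\frac{|\mu_j^k-\mu_l^k|}{4\sqrt2M_k}\ge\frac{|\mu_j^k-\mu_l^k|}{6M_N}.$$

The increment of $\operatorname{med}(\mu^k)$ is at most $\min\{d_k,|\mu_j^k-\mu_l^k|\}$. By the Cauchy–Schwarz inequality,

$$S_N\ge3+\frac{(\operatorname{med}(\mu^N)-1)^2}{6NM_N}. \tag{10}$$

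Let $\epsilon:=\|x^N\|$, and assume, as we may, that $\epsilon\le1/30$. By (9), $S_N\le2\epsilon M_N$. Hence $M_N\ge45$ and $|\mu_i^N/M_N-1/3|\le3\epsilon\le1/10$ for each $i$. Thus $\operatorname{med}(\mu^N)-1\ge M_N/5$, and (10) gives $2\epsilon\ge1/(150N)$. ■

## 3 Closed Sweeps

For $0<h\le1/2$ let $T_i:=I+hF_i$. Since $P_i$ is constant on outward normal rays, $T_i$ is invertible and, for every integer $t$,

$$T_i^tx=x+\left(1-(1-h)^t\right)F_i(x),\quad P_i(T_i^tx)=P_i(x),\quad F_i(T_i^tx)=(1-h)^tF_i(x). \tag{11}$$

In particular, $T_i^{-1}$ is the step (2) with parameter $-h/(1-h)$.

A *word* $\gamma$ is a finite string of letters $i$ and $i^{-1}$, $1\le i\le m$. We denote by $T_\gamma$ the corresponding composition of the maps $T_i^{\pm1}$, with the leftmost letter acting first. Reversing $\gamma$ and inverting its letters gives the word $\gamma^{-1}$, and $T_{\gamma^{-1}}=T_\gamma^{-1}$.

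At a minimizer the vectors $F_i(x^*)$ sum to zero. To first order in $h$, a word starting there traces a path in the lattice

$$\Lambda:=Z^m/Z(1,\dots,1),$$

whose generators $e_i$ also sum to zero. To second order, as Section 4 will show, only two more things matter: the signed number of steps on each lattice line, and the signed sum of their positions. We now build a graph which records these data. It depends only on $m$.

For $y\in\Lambda$ let $\ell_i(y):=y+Ze_i$ be the line through $y$ in direction $i$. Let $E_0$ be the abelian group generated by symbols $[\ell]$, one for each line, with the single relation $\sum_i[\ell_i(0)]=0$. The group $E:=E_0\oplus\Lambda$ is torsion-free. Define a homomorphism $\pi:E\to\Lambda$ by $\pi([\ell_i(y)],0)=e_i$ and $\pi(0,y)=0$, and let

$$\varphi_i(\xi):=\xi+([\ell_i(y)],\,y),\qquad\text{where }y=\pi\xi.$$

The map $\varphi_i$ is a bijection of $E$ which commutes with translations by $\ker\pi$. For every integer $t$,

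$$\varphi_i^t(\xi)=\xi+\Big(t[\ell_i(y)],\ ty+\tfrac{t(t-1)}2e_i\Big). \tag{12}$$

Let $\xi(\gamma)$ be the point reached from $0$ by applying the maps $\varphi_i^{\pm1}$ as the word $\gamma$ prescribes, and let $\Omega$ be the set of all such points. We make $\Omega$ a connected graph, with an edge $(\xi,i)$ from $\xi$ to $\varphi_i(\xi)$. A word describes a walk from $0$, in which inverse letters traverse edges backward.

Put $A:=\Omega\cap\ker\pi$. If $\xi(\gamma)\in A$, then $\xi(\gamma\gamma')=\xi(\gamma)+\xi(\gamma')$ for every word $\gamma'$. So $A$ is a group which acts on the graph by translations. If $\pi\xi(\gamma)=\pi\xi(\gamma')$, then $\xi(\gamma)-\xi(\gamma')=\xi(\gamma\gamma'^{-1})\in A$. Hence the fibers of $\pi:\Omega\to\Lambda$ are cosets of $A$.

**Definition 5** *A word $W$ is a closed sweep of weight $\kappa\ge1$ if $\xi(W)=0$ and, for each $i$, the letter $i$ occurs $\kappa$ more times than $i^{-1}$.*

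**Example 6** *For $m=3$ the word*

$$W=(123)(123)(231)(231)(122331)^{-1}$$

*is a closed sweep of weight $2$. Its five blocks are loops in $\Lambda$. The only lines used which miss the origin are $\ell_2(e_1)$ and $\ell_3(e_2)$, and each receives two steps forward and two backward. The second component of $\xi(W)$ is $2(2,1,0)+2(0,2,1)-(5,7,3)$, which is zero in $\Lambda$.*

For general convex sets we need sweeps with further cancellations. For a function $f$ on $\Omega$ and $a\in A$ define the differences

$$\partial_if:=f\circ\varphi_i-f,\qquad\delta_af:=f(\cdot+a)-f.$$

For an $m$-tuple $\mathbf f=(f_1,\dots,f_m)$ of vector-valued functions on $\Omega$, let $\int_W\mathbf f$ be the sum of $\pm f_i(\xi)$ over the edges $(\xi,i)$ traversed by $W$. The sign is negative for backward traversals.

**Theorem 7** *For every integer $p\ge1$ there are a closed sweep $W$, of some weight $\kappa$, and a list $a_1,\dots,a_r\in A$ (repetitions allowed) such that, for all $\mathbf f$,*

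$$\int_W\mathbf f=\kappa\sum_{i=1}^m\left(f_i-\tfrac12\partial_if_i+\tfrac13\partial_i^2f_i\right)(0)+\mathcal R_1(\mathbf f)+\mathcal R_2(\mathbf f). \tag{13}$$

*Here $\mathcal R_1$ is a fixed finite linear combination of values $\partial_i^3f_i(\xi)$, and $\mathcal R_2$ is a fixed finite linear combination of values $\delta_{a_{l_1}}\cdots\delta_{a_{l_p}}f_i(\xi)$ with distinct indices $l_1,\dots,l_p$.*

We derive this by duality from the following proposition.

**Proposition 8** *Let $f$ be a rational-valued function on $\Omega$. Suppose that $\partial_i^4f=0$ for every $i$, and that every product of $p+1$ operators $\delta_a$, $a\in A$, annihilates $f$. Then*

$$\sum_{i=1}^m\left(\partial_if-\tfrac12\partial_i^2f+\tfrac13\partial_i^3f\right)(0)=0. \tag{14}$$

**Proof.** The function $t\mapsto f(\varphi_i^t(0))$ is a polynomial of degree at most three, and the $i$-th term of (14) is its derivative at $0$. We shall express these $m$ polynomials through one polynomial in several variables.

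Let $\bar A\subseteq\bar E$ be the rational vector spaces spanned by $A$ and $E$. For $\xi\in\Omega$, the function $a\mapsto f(\xi+a)$ is a polynomial of degree at most $p$ on every finitely generated subgroup of $A$. It extends uniquely to a function on $\bar A$ which is polynomial on finite-dimensional subspaces. This extends $f$ to $\Omega+\bar A$.

Choose a linear projection $\Pi$ of $\bar E$ onto $\bar A$. For $\xi\in\Omega$ the element $\xi-\Pi\xi$ depends only on $y=\pi\xi$. So we may define

$$\hat f(y,a):=f(\xi-\Pi\xi+a),\qquad y\in\Lambda,\ a\in\bar A.$$

Put $\xi_t:=\varphi_i^t(\xi)$, and let $L_0,\dots,L_3$ be the Lagrange polynomials for the nodes $0,1,2,3$. The identity

$$f(\xi_t+a')=\sum_{j=0}^3L_j(t)f(\xi_j+a')$$

holds for $a'\in A$, and hence for $a'\in\bar A$. Substitute $a'=a-\Pi\xi_t$, which has degree at most two in $t$ by (12). It follows that $\hat f(y+te_i,a)$ is a polynomial in $t$ of degree at most $2p+3$.

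Interpolation in each variable in turn now shows that

$$H(t_1,\dots,t_m,a):=\hat f\Big(\sum_it_ie_i,\ a\Big)$$

is a polynomial jointly in all its variables, when $a$ ranges over a finite-dimensional subspace. It is invariant under adding $1$ to all the $t_i$, so $\sum_i\partial H/\partial t_i=0$.

Finally,

$$f(\varphi_i^t(0))=H(0,\dots,t,\dots,0,\Pi\varphi_i^t(0)),$$

with $t$ in place $i$. By (12), the polynomial curve $\varphi_i^t(0)$ has velocity $([\ell_i(0)],-e_i/2)$ at $t=0$. These $m$ velocities sum to zero in $\bar E$, and the chain rule gives (14). ■

**Proof of Theorem 7.** Consider the functionals

$$f\mapsto\partial_i^4f(\xi),\q\qquad f\mapsto\delta_{b_1}\cdots\delta_{b_p}\partial_if(\xi), \tag{15}$$

where $\xi\in\Omega$, $1\le i\le m$ and $b_1,\dots,b_p\in A$. If they all vanish on $f$, then each $\delta_{b_1}\cdots\delta_{b_p}f$ is constant on the connected graph $\Omega$, and Proposition 8 applies.

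The functionals (15) and the left-hand side of (14) are elements of the rational vector space with basis $\Omega$. The dual of this space consists of all rational-valued functions on $\Omega$. Therefore the left-hand side of (14) is a finite rational combination of the functionals (15).

Subtract this combination from the left-hand side of (14) and replace $\partial_if$ by $f_i$ throughout. The result is a linear functional of $\mathbf f$, that is, a finitely supported system of rational weights on the edges. It vanishes on every tuple $(\partial_1f,\dots,\partial_mf)$, so inflow equals outflow at each vertex. Multiply it by a positive integer $\kappa$ which clears the denominators.

A finite integer circulation is a sum of closed walks. Joining each of them to $0$ by a path, traversed once in each direction, produces a single closed walk $W$ with the prescribed signed edge counts. This gives (13), once we list the elements $b_1,\dots,b_p$ of every term separately. Taking $f_i\equiv1$ and the other components zero shows that $W$ has weight $\kappa$. ■

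## 4 The Signed Sequential Projection Method

Fix $p\ge1$, the objects of Theorem 7, and words $U_l$ with $\xi(U_l)=a_l$. In this section the constants $C$, and those in the $O$-notation, depend only on these choices, and thus only on $m$ and $p$.

A closed sweep imitates a simultaneous step with an error of order $h^3$ at a minimizer. Summing such errors would only give the rate $N^{-2/3}$ again. The algorithm therefore first moves to a nearby random point, performs the sweep there, and then undoes the random move. The randomization nearly eliminates the term $\mathcal R_2$ of (13).

**Algorithm 9** ***(The signed sequential projection method).***

**Initialization:** *Choose an integer $K\ge2$ and any $v^0=x^0\in R^d$.*

**Iterative Step:** *Given $v^j$, draw $k_1,\dots,k_r$ independently and uniformly from $\{0,\dots,K-1\}$, form the word $U:=U_1^{k_1}\cdots U_r^{k_r}$, and set*

$$v^{j+1}:=T_{UWU^{-1}}\,v^j. \tag{16}$$

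**Relaxation Parameters:** *Letters use $h:=K^{-p-1}$ and inverse letters use $-h/(1-h)$.*

**Stopping Rule:** *Return $v^{j^*}$, where $j^*$ is drawn in advance, independently and uniformly, from $\{0,\dots,M-1\}$, with $M:=K^{4p+2}$.*

Every operation on the vector is a step of the form (2), and the schedule does not depend on the sets.

**Theorem 10** *There are constants $K_0$ and $C$, depending only on $m$ and $p$, with the following property. Let $Q_1,\dots,Q_m$ be nonempty closed convex sets for which $g$ attains its minimum, and let $K\ge K_0$. Then Algorithm 9 performs at most $CK^{4p+3}$ steps (2), and*

$$\mathbb E\,\Delta(v^{j^*})\le C\,B(x^0)^2K^{-3p-1}. \tag{17}$$

*Consequently, for all $\varepsilon>0$ and $N\ge1$ there is a random schedule of at most $N$ steps, depending only on $m$, $\varepsilon$ and $N$, whose last iterate $x$ satisfies*

$$\mathbb E\,g(x)-g(x^*)\le C_{m,\varepsilon}\left(\|x^0-x^*\|^2+g(x^*)\right)N^{-3/4+\varepsilon} \tag{18}$$

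*for all such sets and all $x^0$, in every dimension.*

The proof needs two propositions. In them $x$ is a fixed point, $K\ge1$, $0<h\le1/2$ and $Kh\le1$. We abbreviate

$$B:=B(x),\qquad G:=\|\nabla g(x)\|,\qquad\eta:=K^2h^3B+KhG.$$

Each $T_i^{\pm1}-I$ is $2h$-Lipschitz. Hence, for a word $\gamma$ of length $O(K)$,

$$T_\gamma-I\ \text{ has Lipschitz constant }O(Kh). \tag{19}$$

Fix a finite set $\Omega_0\subset\Omega$ containing the vertices visited by $W$ and the $U_l$, and all vertices at which a function is evaluated in (13). Call a vertex *admissible* if it has the form $\xi_0+\sum_lk_la_l$ with $\xi_0\in\Omega_0$ and $0\le k_l\le K$.

**Proposition 11** *There is a homomorphism $J:E\to R^d$ such that $Ja_l=O(h^2B)$ and the points $z(\xi):=x+J\xi$ have the following properties. For admissible $\xi$, we have $z(\xi)=x+O(hB)$ and*

$$hF_i(z(\xi))=z(\varphi_i(\xi))-z(\xi)-\frac hm\nabla g(x)+O(Kh^3B+h^2G). \tag{20}$$

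*If a word $\gamma$ has length $O(K)$ and visits only admissible vertices, then*

$$T_\gamma x=z(\xi(\gamma))+O(\eta). \tag{21}$$

**Proof.** The vectors $De_i:=F_i(x)+\nabla g(x)/m$ sum to zero, so they define a homomorphism $D:\Lambda\to R^d$. They are $O(B)$ by (3). Choose once and for all a point $y_\ell$ on each line, with $y_\ell=0$ if $0\in\ell$. For a line $\ell$ in direction $i$ put

$$w_\ell:=x+hDy_\ell,\qquad J([\ell],0):=h\Big(P_i(w_\ell)-x+\frac1m\nabla g(x)\Big),$$

and let $J(0,y):=-h^2Dy$. This respects the relation in $E_0$.

Since $P_i$ is nonexpansive, $J-hD\pi$ is $O(h^2B)$ on each fixed generator, and hence on each fixed element of $E$. This gives $Ja_l=O(h^2B)$. For admissible $\xi$, the point $y:=\pi\xi$ lies in a fixed finite set, and

$$z(\xi)=x+hDy+O(Kh^2B). \tag{22}$$

Let $\ell:=\ell_i(y)$ and write $y=y_\ell+te_i$, where $t=O(1)$. By (11),

$$T_i^tw_\ell=w_\ell+thF_i(x)+O(h^2B)=x+hDy+O(h^2B+hG).$$

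The projection of this point onto $Q_i$ is exactly $P_i(w_\ell)$. Therefore

$$P_i(z(\xi))=P_i(w_\ell)+O(Kh^2B+hG).$$

Subtracting (22) and multiplying by $h$ gives (20).

In particular,

$$T_iz(\xi)=z(\varphi_i(\xi))+O(Kh^3B+hG). \tag{23}$$

Applying $T_i^{-1}$ gives the same estimate for backward traversals. By (19), later letters magnify each such error by a bounded factor. Adding $O(K)$ errors proves (21). ■

**Proposition 12** *Let $h=K^{-p-1}$ with $K\ge2$, let $x^+$ be the result of (16) applied to $x$, and put $\hat h:=\kappa h(1+h/2+h^2/3)$. Then*

$$x^+=x-\hat h\nabla g(\tilde x)+h\zeta+O(h\eta), \tag{24}$$

*where the random vectors $\tilde x$ and $\zeta$ satisfy*

$$\tilde x-x=O(Kh^2B),\qquad\zeta=O(h^2B),\qquad\mathbb E\,\zeta=O(K^2h^3B). \tag{25}$$

*Apart from the last one, these estimates hold for every outcome.*

**Proof.** Let $a:=\sum_lk_la_l=\xi(U)$, $\tilde x:=z(a)$, $u:=T_Ux$ and $f_i:=F_i\circ z$. The first estimate in (25) follows from $Ja_l=O(h^2B)$.

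A forward step adds $hF_i$ evaluated at its starting point. A backward step subtracts $hF_i$ evaluated at its endpoint. In both cases the evaluation takes place at the tail of the traversed edge. Applying (21) to the prefixes of $UW$ gives

$$T_Wu-u=h\int_W\mathbf f(a+\cdot)+O(h\eta). \tag{26}$$

By (23) and (11), at admissible vertices we have $f_i=O(B)$ and

$$\partial_if_i=-hf_i+O(\eta).$$

Iterating this relation shows that $\mathcal R_1(\mathbf f(a+\cdot))=O(h^3B+\eta)=O(\eta)$. It also shows that the first term of (13), for the tuple $\mathbf f(a+\cdot)$, equals

$$\kappa\Big(1+\frac h2+\frac{h^2}3\Big)\sum_if_i(a)+O(\eta)=-\frac{\hat h}h\nabla g(\tilde x)+O(\eta).$$

Let $\zeta:=\mathcal R_2(\mathbf f(a+\cdot))$. Since $\|\delta_bf_i\|\le\|Jb\|$ everywhere on $\Omega$, we have $\zeta=O(h^2B)$. Averaging over one $k_l$ telescopes:

$$\frac1K\sum_{k=0}^{K-1}(\delta_{a_l}f)(\xi+ka_l)=\frac1K(\delta_{Ka_l}f)(\xi).$$

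Each term of $\zeta$ contains differences with $p$ distinct indices, and the corresponding $k_l$ are independent. Its expectation is therefore $K^{-p}$ times an average of $p$-fold differences with increments $Ka_l$. These differences are $O(Kh^2B)$. Thus $\mathbb E\,\zeta=O(K^{1-p}h^2B)=O(K^2h^3B)$.

Substituting in (26), we obtain

$$T_Wu-u=-\hat h\nabla g(\tilde x)+h\zeta+O(h\eta),$$

and this vector is $O(hG+Kh^3B)$. Finally, $x^+=T_{U^{-1}}(T_Wu)$ and $x=T_{U^{-1}}u$. By (19), $x^+-x$ differs from $T_Wu-u$ by $O(Kh)(hG+Kh^3B)=O(h\eta)$. ■

**Proof of Theorem 10.** Each step (16) has $O(K)$ letters, which gives the bound on the number of projections. Proposition 12 implies, for every outcome,

$$x^+-x=-\hat h\nabla g(x)+O(Kh^2G+Kh^3B). \tag{27}$$

Here $h\le\hat h\le Ch$. Since $\nabla g$ is $m$-Lipschitz,

$$\Delta(x^+)\le\Delta(x)-hG^2+C\left(Kh^2G^2+Kh^3BG+K^2h^6B^2\right).$$

For large $K_0$ the product $Kh=K^{-p}$ is small, and Young's inequality gives

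$$\Delta(x^+)\le\Delta(x)-\frac h2G^2+CK^2h^5B^2. \tag{28}$$

Next we expand $\|x^+-x^*\|^2$. By (4) and (25),

$$\langle\nabla g(\tilde x),x-x^*\rangle\ge\Delta(x)-CK^2h^4B^2.$$

Thus, by convexity, the random displacement enters only through its square. Use (24) and the bound on $\mathbb E\,\zeta$ for the linear term of the expansion. Use (27) and $G\le mB$ for the quadratic term. This gives

$$\mathbb E\,B(x^+)^2\le B^2-2h\Delta(x)+C\left(K^2h^4B^2+Kh^2BG\right). \tag{29}$$

We combine (28) and (29) through a truncated form of the usual potential for gradient descent (see [2]):

$$\Psi_j:=B(v^j)^2+\alpha_j\Delta(v^j),\qquad\alpha_j:=\min\{1+jh,\ 1/h\}.$$

The last term of (29) is at most $\alpha_{j+1}hG^2/2+C'K^2h^3B^2/\alpha_{j+1}$. Add $\alpha_{j+1}$ times (28) to (29), and use $\alpha_{j+1}\le\alpha_j+h$ and $\alpha_{j+1}\le1/h$. The terms in $G^2$ cancel, leaving

$$\mathbb E[\Psi_{j+1}\mid v^j]\le(1+\epsilon_j)\Psi_j-h\Delta(v^j),\qquad\epsilon_j:=CK^2\Big(h^4+\frac{h^3}{1+jh}\Big). \tag{30}$$

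Our parameters satisfy $K^2h^4M=1$, so

$$\sum_{j<M}\epsilon_j\le C+CK^{-2p}(1+\log M)=O(1).$$

Hence $\mathbb E\,\Psi_j\le C\Psi_0\le C'B(x^0)^2$ for $j\le M$. Summing (30) now gives

$$h\sum_{j<M}\mathbb E\,\Delta(v^j)\le CB(x^0)^2.$$

Since $hM=K^{3p+1}$, this is (17).

For (18), choose $p$ with $(3p+1)/(4p+3)\ge3/4-\varepsilon$, and take the largest $K$ for which the bound on the number of steps is at most $N$. If there is no such $K\ge K_0$, then $N$ is bounded, and the empty schedule suffices by (3). ■

## 5 The Polyhedral Case

For polyhedra we need neither randomization nor a prescribed number of steps. Let $W$ be any closed sweep, of weight $\kappa$. For $m=3$ the word of Example 6 will do.

**Algorithm 13** ***(The steered closed sweep method).***

**Initialization:** *Choose any $v^0\in R^d$.*

**Iterative Step:** *Given $v^j$, set $v^{j+1}:=T_Wv^j$, with $h=h_j$.*

**Steering Parameters:** *$h_j:=\frac12(j+1)^{-\omega}$, for a fixed $\omega$ with $1/3<\omega<1$.*

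**Theorem 14** *Let the sets $Q_i$ be nonempty, closed and convex, and suppose that $g$ attains its minimum. Then the iterates of Algorithm 13, including those inside the sweeps, converge to a minimizer of $g$. If the sets are polyhedra, then*

$$\operatorname{dist}(v^j,\operatorname{argmin}g)=O(j^{-2\omega}), \tag{31}$$

*with a constant which may depend on the sets, $v^0$, $W$ and $\omega$.*

**Proof.** Apply Proposition 11 with $K=1$, with no elements $a_l$, and with $\Omega_0$ the set of vertices visited by $W$. Its proof uses only the finiteness of $\Omega_0$. As in (26), $T_Wx-x=h\int_W\mathbf f+O(h\eta)$. Insert (20). The differences of $z$ telescope to zero because $\xi(W)=0$, and the signed number of letters is $m\kappa$. Hence

$$T_Wx=x-\kappa h\nabla g(x)+O(h^2G+h^3B). \tag{32}$$

By convexity, (3) and Young's inequality,

$$B(T_Wx)^2\le B^2-2h\Delta(x)+C(h^2BG+h^3B^2)\le(1+C'h^3)B^2-h\Delta(x).$$

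Since $\sum_jh_j^3<\infty$, the sequence $\|v^j-x^*\|$ converges for every minimizer $x^*$, and $\sum_jh_j\Delta(v^j)<\infty$. Since $\sum_jh_j=\infty$, a subsequence of $\{v^j\}$ converges to a minimizer, and so the whole sequence does. The iterates inside sweep $j$ are within $O(h_j)$ of $v^j$.

For polyhedra, the graph of $\nabla g$ is a finite union of polyhedra. Robinson [15] proved that every multifunction with such a graph is locally upper Lipschitz. Applied to $(\nabla g)^{-1}$ at $0$, this gives $c>0$ such that $\operatorname{dist}(x,\operatorname{argmin}g)\le cG$ whenever $G$ is small enough. By convexity, $\Delta(x)\le cG^2$ for such $x$.

Estimate (32) has the form (27) with $K=1$, so (28) holds for small $h$. Thus, for all large $j$,

$$\Delta(v^{j+1})\le\Big(1-\frac{h_j}{2c}\Big)\Delta(v^j)+Ch_j^5.$$

Because $h_{j+1}^4/h_j^4=1-o(h_j)$, induction gives $\Delta(v^j)=O(h_j^4)$. By (3), $\|\nabla g(v^j)\|=O(h_j^2)$, and (31) follows. ■

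The rate (31) concerns the ends of the sweeps, which occur after a fixed multiple of $j$ projections. Theorem 4 applies after every number of projections. So, for $\omega>1/2$, Algorithm 13 is asymptotically faster on that example than every underrelaxed schedule.

**Remark 15** *Estimate (32) has no counterpart for the general gradient steps of [4, Section 2] with step-sizes $ht_k$, where $t_k$ is any fixed finite nonzero list of reals. On the line, take two convex functions with derivatives $c_1x-1$ and $c_2x+1$, and start at the minimizer $0$ of their sum. Then $x^k=hy_k+O(h^2)$, where $y_{k+1}-y_k=\pm t_k$. If the path $\{y_k\}$ does not return to $0$, the final displacement has order $h$. If it does, the displacement is $-h^2(c_1A_1+c_2A_2)+O(h^3)$, where $A_i:=\sum_{i(k)=i}t_ky_k$ and*

$$A_1-A_2=\sum_ky_k(y_{k+1}-y_k)=-\tfrac12\sum_kt_k^2\ne0.$$

*So it has exact order $h^2$ for $(c_1,c_2)=(1,0)$ or for $(c_1,c_2)=(0,1)$.*

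The proof of Theorem 7 gives no useful bound on the length of its sweep, so we make no claim about the practical speed of Algorithm 9. It remains open whether the exponent $3/4$ is optimal, or whether parameters of both signs can bring a sequential method arbitrarily close to the exponent $1$ of the simultaneous method.
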